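# Certifying the Horse-Race Controller by Stopping Alone: The Optimal Sample Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller can be tuned by sampling candidates, testing each on one random plant, and returning the candidate with the best nominal performance. Chin, Manzie, Shames, Nešić and Rowe gave a stopping rule for this procedure, assuming that nominal and tested performance have a nearly Gaussian copula. We ask what a stopping rule can certify about the winner when nothing is assumed about the dependence. A failure probability of $\gamma$ can still be guaranteed, and the number of samples needed is $(4/e)^{(1+o(1))/\gamma}$. The lower bound holds at every instance, even one on which no test ever fails. A sequential algorithm attains it on every positively correlated Gaussian copula, while remaining valid on all instances. With $r$ plants per candidate, the base $4/e$ becomes $(1+1/r)^{r+1}/e$. More generally, when the best candidates retain a failure probability of order $\gamma$, we find the limiting law of the logarithm of the stopping time, and prove that no admissible rule improves any of its quantiles.

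*Keywords:* Randomised algorithms; Robust control; Ordinal optimisation; Stopping rules; Distribution-free inference.

## 1 Introduction

Randomised algorithms for robust control [1, 2] and ordinal optimisation (OO) [3] both approach a hard design problem by drawing many candidates and keeping the best. In OO this is known as the horse race rule [4]. When candidates are ranked by a surrogate, such as their performance on a nominal plant, the winner's probability of success depends on the copula of the surrogate and the true performance [5].

Chin, Manzie, Shames, Nešić and Rowe [6] built a sequential tuning algorithm on this fact. Each candidate is scored nominally and tested on one random plant. Sampling stops when estimates of the pass rate and the Kendall correlation indicate that the winner will pass a fresh test with high probability. Their guarantee assumes that the copula is within a known distance $\nu$ of a Gaussian one. The assumption matters most among the best $1/n$ of the candidates, where $n$ samples supply only about one test.

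In this paper we keep the sampling scheme and the horse race, and ask how much of the guarantee the stopping rule can deliver by itself. A fixed sample size delivers little, but a stopping time spread at random over many orders of magnitude can meet any prescribed level $\gamma$. We show that each factor of $e$ in the sample size permits a stopping probability of $\gamma/(\log 4-1)$, and asymptotically no more. This gives the sample complexity $(4/e)^{(1+o(1))/\gamma}$.

Existing distribution-free results concern different experiments. Sequential validation [7] tests one candidate on many plants, and the scenario approach [8] uses convexity. Barber [9] proved limits on inference for a success probability at a random covariate, without selection or stopping. Sarkar and Baichoo [10] determined the cost of confidence bands for best-of-$k$ success probabilities. They show, by hiding rare top-scoring candidates, that precision $\varepsilon$ requires order $k/\varepsilon$ samples. Such bands therefore cannot resolve the winner of the whole sample.

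Randomised timing as a defence against an adversary goes back to the Big Match of Blackwell and Ferguson [11]. Drucker [12] used it to predict a zero in an arbitrary sparse binary sequence. Lyu and Xu [13] select a strategy against an adaptive opponent by comparing accumulated evidence with a private uniform threshold. We borrow the uniform threshold, and the Big Match idea of letting past outcomes set the stopping rate. Applied to successive record holders, these ideas already give a valid rule (Remark 4). What is new here, to our knowledge, is a sharp inequality for the winner's failure probability, the matching lower bound at every instance, and the optimal law of the stopping time.

Section 2 formulates the problem. Section 3 proves the two bounds from which the constant arises. Section 4 presents the tuning algorithm and the main result, Theorem 3, and Section 5 evaluates the bounds numerically. Longer proofs are in the appendices.

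## 2 Preliminaries

### 2.1 Notation

Logarithms are natural, $x_+=\max\{x,0\}$, and $H_n=\sum_{j\le n}1/j$. We write $\mathbb I_{\mathcal A}$ for an indicator and $\mathbb E[X;\mathcal A]$ for $\mathbb E[X\mathbb I_{\mathcal A}]$. The standard Gaussian distribution function is $\Phi$. Asymptotic notation refers to $\gamma\to0$, and $o_P(1)$ denotes convergence to zero in probability. Conditions on conditional expectations are understood almost everywhere.

### 2.2 Problem Setup

Fix a performance threshold $J^*\in\mathbb R$. An *instance* consists of a plant distribution $\mathcal P_\psi$, a controller distribution $\mathcal P_\theta$, a measurable performance function $J(\psi,\theta)$ and a measurable score $\overline J(\theta)$. Lower values are better. Our only standing assumption is that $\overline J(\theta)$ has a continuous distribution function $F$. Put

$$
U(\theta)=F(\overline J(\theta)),\qquad q(\theta)=\Pr_\psi\big(J(\psi,\theta)>J^*\big),\qquad f(u)=\mathbb E[q(\theta)\mid U(\theta)=u].
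$$

The quantile $U$ is uniform on $(0,1)$. We call $f$ the *failure profile*.

Fix $r\in\mathbb N$. Sample $i$ consists of a controller $\theta_i$ and $r$ plants, all drawn independently. It reveals the score $\overline J(\theta_i)$ and the $r$ tested performances, and a test *fails* if its value exceeds $J^*$. The setting of [6] is $r=1$. Let $\theta_n^*$ be the controller with the lowest score among the first $n$, and let $U_n^*=U(\theta^*_n)$.

A *stopping rule* $\tau$ takes values in $\mathbb N\cup\{\infty\}$. The event $\{\tau=n\}$ is determined by the values revealed in the first $n$ samples and an independent random seed. For a fresh plant $\psi^\sharp$, the *risk* of the rule is

$$
R(\tau)=\Pr\big(\tau<\infty,\ J(\psi^\sharp,\theta^*_\tau)>J^*\big)=\mathbb E[q(\theta^*_\tau);\tau<\infty].
$$

**Definition 1 (Valid and admissible rules).** Let $0\le\nu<\gamma<1$. A rule is *$\gamma$-valid* if $R(\tau)\le\gamma$ on every instance. It is *$(\gamma,\nu)$-admissible* if, in addition, it stops almost surely on every instance with $\limsup_{u\to0}f(u)\le\nu$.

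Some restriction on where the rule must stop is unavoidable, since every controller might always fail.

**Problem 1.** Find a $(\gamma,\nu)$-admissible rule that stops as early as possible.

### 2.3 Relation to Copula Modelling

Suppose that $(\overline J(\theta),J(\psi,\theta))$ is continuous and has a Gaussian copula with correlation $\rho\in(0,1)$. If a test passes with probability $\alpha\in(0,1)$, the failure profile is

$$
f_{\mathcal N}(u)=\Phi\!\left(\frac{\rho\,\Phi^{-1}(u)-\Phi^{-1}(\alpha)}{\sqrt{1-\rho^2}}\right). \tag{1}
$$

By Gaussian tail bounds, this decays at least as fast as a positive power of $u$ as $u\to0$. If $\rho=1$ or $\alpha=1$, the profile vanishes near zero.

Assumptions 1–3 of [6] imply $f\le f_{\mathcal N}+\nu$ for some $\rho,\alpha>0$. Under those assumptions an admissible rule therefore stops, and its output passes with probability at least $1-\gamma$. This is the conclusion of the main theorem of [6]. When the assumptions are false, an admissible rule still has risk at most $\gamma$.

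### 2.4 Constants

For $x\ge1$, define

$$
B=\Big(1+\frac1r\Big)^{r+1},\qquad c=\log B-1,\qquad \phi(x)=\Big(1-(x/B)^{1/(r+1)}\Big)_+ .
$$

Direct integration, using $B^{-1/(r+1)}=r/(r+1)$, gives

$$
\int_1^B\big((1-\phi(x))^{-r}-1\big)\,dx=1,\qquad \int_1^B\phi(x)\,\frac{dx}{x}=c. \tag{2}
$$

For $r=1$ we have $B=4$ and $c=\log(4/e)\approx0.3863$. The inequalities $\frac{2x}{2+x}\le\log(1+x)\le\frac{x(2+x)}{2(1+x)}$ for $x\ge 0$ give

$$
\frac1{2r+1}\le c\le\frac1{2r}. \tag{3}
$$

In particular, $c<0.387$ and $eBc=ce^{2+c}<5$ for every $r$.

## 3 Bounds on the Failure Probability

### 3.1 Upper Bound

An unreliable controller can lead the race while all tests so far have passed. The first lemma limits how long this can last, measured in logarithmic time.

**Lemma 1 (Harmonic inequality).** Let $\mathcal A_n$ be the event that every test in the first $n$ samples passes. On every instance,

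$$
\sum_{n=1}^\infty\frac1n\,\mathbb E[q(\theta_n^*);\mathcal A_n]\le c. \tag{4}
$$

*Proof.* Put $w=(1-q)^r$ and $h=\mathbb E[1-w]$. If $h=0$, then $q=0$ almost surely, so assume $h>0$. Let $\Gamma(u)=1-\mathbb E[w;U>u]$. This function is continuous and non-decreasing, with $\Gamma(0)=h$ and $\Gamma(1)=1$. By the probability integral transform, the image of the measure $w\,d\mathcal P_\theta$ under $\Gamma(U)$ is Lebesgue measure on $[h,1]$.

Any of the $n$ samples may be the winner. It must pass its tests, and every other sample must both pass and have a worse score. Hence

$$
\mathbb E[q(\theta_n^*);\mathcal A_n]=n\,\mathbb E\big[qw\,(1-\Gamma(U))^{n-1}\big],
$$

and the left side of (4) equals $\mathbb E[qw/\Gamma(U)]$.

For $x\ge1$, consider the concave function

$$
t\mapsto \frac tx-\frac{(1-t)^{-r}-1}{rB},\qquad t\in[0,1).
$$

Its derivative is $1/x-(1-t)^{-r-1}/B$, so it is maximised at $t=\phi(x)$. Call the maximum $\chi(x)$. Then $\chi\ge0$, and (2) gives $\int_1^\infty\chi=c-1/(rB)$. Taking $t=q$ and multiplying by $w$ yields

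$$
\frac{qw}{x}\le\frac{1-w}{rB}+w\chi(x),
$$

which also holds when $q=1$. Substituting $x=\Gamma(U)/h$ and taking expectations,

$$
h\,\mathbb E\Big[\frac{qw}{\Gamma(U)}\Big]\le\frac h{rB}+h\int_1^{1/h}\chi(x)\,dx\le hc .\qquad\blacksquare
$$

The lemma suggests the following rule.

> **Algorithm 1** (Harmonic stopping)
>
> 1. Draw $V$ uniformly on $(0,1)$, and let $T$ be the least $n$ with $\gamma H_n/c\ge V$.
> 2. Draw $T$ samples. If every test passes, stop and return $\theta_T^*$. Otherwise never stop.

Since $\Pr(T=n)\le\gamma/(cn)$, Algorithm 1 is $\gamma$-valid by Lemma 1. On an instance without failures it satisfies

$$
\Pr(\tau\le n)\ge\min\Big\{1,\frac\gamma c\log n\Big\}. \tag{5}
$$

### 3.2 Lower Bound

To show that (5) is essentially the best possible, we delete the best controllers and use their probability mass to disguise unreliability in the next best.

**Lemma 2 (Disguised failures).** Let $p:(1,\infty)\to[0,1)$ be measurable, with $\int_1^\infty((1-p(x))^{-r}-1)\,dx\le1$. For every instance $I$ and $h\in(0,1)$, there is an instance $I_h$ on which every stopping rule has risk at least

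$$
\mathbb E_I\big[p(U_\tau^*/h);\ \tau<\infty,\ U^*_\tau>h\big]. \tag{6}
$$

The laws of the values revealed by one sample under $I$ and $I_h$ are within total variation distance $h$.

*Proof.* Throughout, $U$ and $q$ refer to $I$. In $I_h$, draw controllers from the measure

$$
\mathbb I_{\{U>h\}}\,\big(1-p(U/h)\big)^{-r}\,d\mathcal P_\theta .
$$

Its mass is $1-h+h\int_1^{1/h}((1-p)^{-r}-1)\,dx\le1$. Give any remaining mass to new controllers with continuously distributed scores. The original controllers keep their scores.

Append to each plant an independent uniform variable $\xi$. For an original controller, say that a test is *overridden* if $\xi<p(U/h)$. An overridden test returns $J^*+1+\xi$, and any other test returns $J(\psi,\theta)$. The failure probability of an original controller becomes

$$
q_h=q+(1-q)\,p(U/h)\ \ge\ p(U/h). \tag{7}
$$

Call a sample *genuine* if its controller is original and none of its tests is overridden. The probability $(1-p(U/h))^r$ of no override cancels the reweighting. Thus the law of a sample from $I_h$, restricted to genuine samples, equals the law of a sample from $I$, restricted to $\{U>h\}$. This common part has mass $1-h$, which proves the total variation bound. Taking products, for every $n$,

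$$
\mathbb E_{I_h}\big[q_h(\theta_n^*);\ \tau=n,\ \text{the first $n$ samples are genuine}\big]
=\mathbb E_I\big[q_h(\theta_n^*);\ \tau=n,\ U_n^*>h\big]. \tag{8}
$$

Summing over $n$ and using (7) gives (6). $\blacksquare$

**Theorem 1 (Bound on the stopping time at every instance).** Let $\tau$ be $\gamma$-valid. On every instance and for every $u\in(0,1]$,

$$
\Pr(\tau<\infty,\ U_\tau^*\ge u)\le\frac\gamma c\log\frac Bu. \tag{9}
$$

If $\gamma\le c$, then for every $n\in\mathbb N$,

$$
\Pr(\tau\le n)\le\frac\gamma c\log\frac{5n}\gamma. \tag{10}
$$

*Proof.* By (2), Lemma 2 applies with $p=\phi$, so (6) is at most $\gamma$ for every $h$. Integrate this inequality against $dh/h$ over $(u/B,1)$. If $U_\tau^*\ge u$, the range of integration contains $(U^*_\tau/B,U^*_\tau)$, over which $\phi(U_\tau^*/h)$ integrates to $c$. This proves (9).

A union bound gives $\Pr(\tau\le n,\ U_\tau^*<u)\le nu$. Add this to (9), take $u=\gamma/(cn)$, and use $eBc<5$. $\blacksquare$

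Bounds (5) and (10) have the same leading constant, so the constant in Lemma 1 cannot be lowered.

**Remark 1 (Fixed sample sizes).** Let $r=1$, and take $p=1/2$ on $(1,2]$ and zero elsewhere. Suppose that a rule stops at a fixed $n$ almost surely on some instance. Choosing $(1-h)^n=1/2$ in (6) gives a risk of at least $\frac12\big((1-h)^n-(1-2h)^n\big)\ge\frac18$ on another instance, however large $n$ is.

**Remark 2 (Known score distribution).** Knowing $\mathcal P_\theta$ and $\overline J$ exactly would save at most a factor of order $\log(1/\gamma)$ in $\log\tau$. To see this, let $h\le 1/2$ and $t=\lceil\log_2(1/\gamma)\rceil$. Leave the controllers and scores unchanged, and override each test of a controller with $U\le2h$ with probability $1/(rt+1)$.

The probability that more than $t$ samples fall in $(h,2h]$ before any falls in $(0,h]$ is at most $\gamma$. Up to $t$ such samples all escape being overridden with probability at least $1/e$. Validity on the modified instance therefore forces

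$$
\Pr(\tau<\infty,\ h<U_\tau^*\le2h)\le\gamma+e(rt+1)\gamma .
$$

Summing over dyadic $h$ down to order $\gamma/n$ gives $\Pr(\tau\le n)=O\big(r\gamma\log(1/\gamma)\log(n/\gamma)\big)$.

## 4 Sequential Learning Algorithm

Algorithm 1 gives up after one failure, whereas in a tuning problem most candidates fail. We now remove this defect without changing the constant.

### 4.1 Controller Tuning Algorithm

The algorithm works in rounds. A sample is a *challenger* if it beats the best score known at the start of the current round. Each round applies harmonic stopping to its challengers, at a rate proportional to a remaining risk budget $W$. It then estimates the risk just taken and deducts this from the budget. By Lemma 1, the deduction can be capped, however bad the challengers turn out to be.

The parameters are

$$
N=\lceil\gamma^{-1/2}\rceil,\quad H=H_N,\quad \varepsilon=\frac1H,\quad K=\Big\lceil\frac{H^3}{2c}\Big\rceil,\quad \beta=\frac{(1-\varepsilon)^2}{c},
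$$

$$
\nu'=\nu+(\gamma-\nu)\sqrt\varepsilon,\qquad a=\exp(-\gamma^{-1/2}),\qquad n_0=\lceil1/(a\gamma)\rceil .
$$

Since $N\ge2$, we have $\varepsilon<1$ and $\nu<\nu'<\gamma$.

> **Algorithm 2** (Distribution-free horse-race tuning)
>
> 1. Draw $V$ uniformly on $(0,1)$. Set $m\leftarrow0$ and $W\leftarrow\gamma-\nu'$. Draw $n_0$ samples.
> 2. Start a round, and set $D\leftarrow0$.
> 3. For $j=1,\dots,N$, sample until the $j$th challenger appears. If the first $j$ challengers passed all their tests, set $D\leftarrow D+1/j$ and $m\leftarrow m+\beta W/j$. If $m\ge V$, stop and return the best-scoring controller sampled so far.
> 4. Continue until the round has $KN$ challengers, and split them into $K$ consecutive batches of size $N$. Let $Y_{b,j}$ indicate that the best of the first $j$ challengers in batch $b$ failed its first test.
> 5. Set $G\leftarrow\frac1K\sum_{b\le K}\sum_{j\le N}Y_{b,j}/j$ and $C\leftarrow(1-\varepsilon)\min\{1,G/c\}$.
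> 6. Set $W\leftarrow(1-C+\nu'\beta D)W$, and go to step 2.

For the analysis we let the rounds continue after the algorithm stops, so that they are independent of $V$. A subscript $i$ denotes a value at the end of round $i$, and $0$ denotes an initial value. Thus

$$
m_i=m_{i-1}+\beta W_{i-1}D_i,\qquad W_i=W_{i-1}-C_iW_{i-1}+\nu'(m_i-m_{i-1}). \tag{11}
$$

Let $U^{(i)}$ be the winner's quantile after round $i$, and let $\mathbb E_i$ and $\Pr_i$ condition on the samples up to that time. Given the past, the challengers of round $i$ are i.i.d. samples from the instance obtained by conditioning $\mathcal P_\theta$ on $U<U^{(i-1)}$. Every round ends almost surely, because $U^{(i-1)}>0$.

Write $\theta_{i,j}$ for the best of the first $j$ challengers in round $i$. When the $j$th challenger arrives, $\theta_{i,j}$ is the overall winner. The variable $G_i$ is an average of $K$ conditionally i.i.d. variables in $[0,H]$, so

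$$
g_i:=\mathbb E_{i-1}G_i=\sum_{j\le N}\frac1j\,\mathbb E_{i-1}q(\theta_{i,j}),\qquad
\operatorname{Var}_{i-1}G_i\le\frac{Hg_i}K\le2c\varepsilon^2g_i. \tag{12}
$$

**Lemma 3 (Capped estimate).** $\mathbb E_{i-1}C_i\ge\beta\min\{c,g_i\}$.

*Proof.* Dropping subscripts, we must show that $\mathbb E\min\{c,G\}\ge(1-\varepsilon)\min\{c,g\}$. If $g\le c/2$, then

$$
(G-c)_+\le\frac{(G-g)^2}{4(c-g)}\le\frac{(G-g)^2}{2c},
$$

so (12) gives $\mathbb E\min\{c,G\}\ge(1-\varepsilon^2)g$. If $g>c/2$, use $\min\{c,G\}\ge\min\{1,c/g\}\min\{g,G\}$ together with

$$
\mathbb E\min\{g,G\}=g-\tfrac12\mathbb E|G-g|\ge g-\tfrac12\varepsilon\sqrt{2cg}\ge(1-\varepsilon)g .\qquad\blacksquare
$$

**Theorem 2 (Validity).** For all $0\le\nu<\gamma<1$, Algorithm 2 is $\gamma$-valid.

*Proof.* Let $\mathcal A_{i,j}$ be the event that the first $j$ challengers of round $i$ pass all their tests. Given all the samples, the probability over $V$ of stopping at challenger $j$ of round $i$ is at most $\mathbb I_{\{m_{i-1}<1\}}\mathbb I_{\mathcal A_{i,j}}\beta W_{i-1}/j$.

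Apply Lemma 1 to the conditioned instance. With (12) and Lemma 3, this gives

$$
\beta\sum_{j\le N}\frac1j\,\mathbb E_{i-1}[q(\theta_{i,j});\mathcal A_{i,j}]\le\beta\min\{c,g_i\}\le\mathbb E_{i-1}C_i .
$$

Consequently $R(\tau)\le\mathbb E\sum_{i}\mathbb I_{\{m_{i-1}<1\}}W_{i-1}C_i$. Whenever $m_{i-1}<1$, telescoping (11) yields

$$
\sum_{l\le i}W_{l-1}C_l\le\sum_{l<i}W_{l-1}C_l+W_{i-1}=W_0+\nu'm_{i-1}\le\gamma .
$$

The sum inside the expectation is therefore at most $\gamma$ on every path. $\blacksquare$

### 4.2 Optimality of the Stopping Time

The stopping time is governed by the growth of the budget. Put

$$
\Delta_i=\log(1-C_i)+\log(1+\nu'\beta D_i),
$$

so that $\log(W_i/W_{i-1})\ge\Delta_i$.

**Lemma 4 (Growth of the budget).** Fix $r$ and $\Lambda\ge1$, and let $0\le\mu\le\Lambda\gamma$. On the event that $f\le\mu$ on $(0,U^{(i-1)})$,

$$
\Pr_{i-1}(D_i<H)=O(\sqrt\gamma),\qquad
\mathbb E_{i-1}\Delta_i\ge\frac Hc\big(\nu'-\mu-O(\gamma\varepsilon)\big),\qquad
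\mathbb E_{i-1}\Delta_i^2=O(\gamma).
$$

The implied constants depend only on $r$ and $\Lambda$.

*Proof.* See Appendix A. $\blacksquare$

In the main result the instance may vary with $\gamma$, so that the best controllers can fail with probability comparable to $\gamma$. Nothing is assumed about controllers outside the best fraction $a=\exp(-\gamma^{-1/2})$.

**Theorem 3 (Optimal stopping time distribution).** Fix $r\in\mathbb N$, $\lambda\in[0,1)$ and $\lambda_0\ge0$. Let $\nu=\lambda\gamma$ and $\gamma\to0$. For $s>0$, define

$$
M(s)=\min\left\{1,\ \frac{1-\lambda}c\int_0^s e^{(\lambda-\lambda_0)x/c}\,dx\right\}.
$$

**(a)** Algorithm 2 is $(\gamma,\nu)$-admissible for all $\gamma$ below a threshold depending only on $r$ and $\lambda$.

**(b)** If $f\le(\lambda_0+o(1))\gamma$ uniformly on $(0,a)$, then Algorithm 2 satisfies

$$
\liminf_{\gamma\to0}\Pr(\gamma\log\tau\le s)\ge M(s).
$$

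**(c)** If $q(\theta)\ge(\lambda_0-o(1))\gamma$ uniformly on $\{U(\theta)<a\}$, then every family of $(\gamma,\nu)$-admissible rules satisfies

$$
\limsup_{\gamma\to0}\Pr(\gamma\log\tau\le s)\le M(s).
$$

For $r=1$, it suffices to assume the lower bound for $f$ on $(0,a)$.

*Proof.* Parts (b) and (c) are proved in Appendices B and C. For (a), Theorem 2 leaves only termination to check.

Let $\limsup_{u\to0}f(u)\le\nu$, and put $\mu=(\nu+\nu')/2$. Since $U^{(i)}\to0$ almost surely, Lemma 4 applies with $\Lambda=1$ to all sufficiently late rounds. The gap $\nu'-\mu=(1-\lambda)\gamma\sqrt\varepsilon/2$ dominates $O(\gamma\varepsilon)$. Hence, for small $\gamma$, these rounds have $\mathbb E_{i-1}\Delta_i$ bounded below by a positive constant, and $\Pr_{i-1}(D_i=H)\ge1/2$.

For fixed $\gamma$ the $\Delta_i$ are bounded, so the martingale strong law gives $W_i\to\infty$. The conditional Borel–Cantelli lemma gives $D_i=H$ infinitely often. By (11), $m_i\to\infty$, and the algorithm stops. $\blacksquare$

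When the hypotheses of (b) and (c) both hold, $M$ is the limiting distribution function for Algorithm 2, and no admissible rule exceeds it at any point.

**Corollary 1 (Gaussian copulas).** Let $\nu=0$, and fix an instance with a positively correlated Gaussian copula and a positive pass rate. For Algorithm 2, $\gamma\log\tau$ converges in law to the uniform distribution on $[0,c]$. The least number of samples within which a $\gamma$-valid rule can stop with probability tending to one is

$$
\left(\frac{(1+1/r)^{r+1}}{e}\right)^{(1+o(1))/\gamma}.
$$

For $r=1$ this is $(4/e)^{(1+o(1))/\gamma}$, whatever the correlation and the pass rate.

*Proof.* By (1), $f=o(\gamma)$ on $(0,a)$. Theorem 3 applies with $\lambda=\lambda_0=0$, so $M(s)=\min\{1,s/c\}$. The lower bound for all $\gamma$-valid rules is (10). $\blacksquare$

**Remark 3 (Risk allocation).** Until it reaches one, $M$ solves

$$
\lambda_0M+cM'+\lambda(1-M)=1 .
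$$

The three terms divide the budget $\gamma$ among the risk already incurred, the risk hidden at the current scale, and a reserve for stopping later at failure level $\nu$. If $\mu=\lambda_0\gamma<\gamma$, then $M$ reaches one at the sample size given by

$$
\log n=\frac{c}{\nu-\mu}\log\frac{\gamma-\mu}{\gamma-\nu},
$$

read as $c/(\gamma-\nu)$ when $\mu=\nu$. Thus the slack $\gamma-\nu$ that appears in [6] also sets the optimal exponent.

**Remark 4 (A Big Match rule).** Admissible rules exist for all $0\le\nu<\gamma<1$, by an argument in the spirit of [11, 12]. Take $\nu'=(\gamma+\nu)/2$ and $\eta=(\gamma-\nu)/4$, and start from $m=0$ and $W=\gamma-\nu'$. At each new record holder, add $\eta W$ to $m$ and stop if $m\ge V$. Otherwise multiply $W$ by $1+\eta(\nu'-Y)$, where $Y$ indicates that the record holder failed its first test.

The telescoping in Theorem 2 proves validity, with $C=\eta Y$. If $\limsup_{u\to 0} f(u)\le\nu$, then $\log(1+x)\ge x-x^2$ for $|x|\le1/2$ shows that the drift of $\log W$ is eventually at least $\eta^2/2$, so the rule stops. This rule ignores the tests of all other candidates, which Lemma 1 uses to reach the constant $c$.

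## 5 Numerical Example

### 5.1 Sample Sizes

The table evaluates the non-asymptotic bounds; no simulation is involved. By (10), stopping with probability $0.9$ on any instance requires $n\ge(\gamma/5)e^{0.9c/\gamma}$. By (5), Algorithm 1 stops within $\lceil e^{c/\gamma}\rceil$ samples on an instance without failures.

| $\gamma$ | $r$ | Necessary on every instance | Sufficient without failures |
|---|---|---|---|
| 0.05 | 1 | $10$ | $2.3\times10^3$ |
| 0.02 | 1 | $1.4\times10^5$ | $2.5\times10^8$ |
| 0.01 | 1 | $2.5\times10^{12}$ | $6.0\times10^{16}$ |
| 0.01 | 2 | $5.7\times10^{5}$ | $2.5\times10^{9}$ |
| 0.01 | 5 | $9$ | $1.3\times10^{4}$ |

### 5.2 Discussion

In the diesel engine example of [6], the nominal level is $0.05$, and the algorithm typically uses between $2000$ and $3000$ samples. Consider any rule with $r=1$ that stops in this range with probability at least $0.95$ on some instance. Apply Lemma 2 with the function $p$ of Remark 1 and $h=1/4000$. We have

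$$
\Pr(U^*_{3000}>h,\ U^*_{2000}\le2h)=(1-h)^{3000}-(1-2h)^{2000}(1-h)^{1000}>0.185 .
$$

The rule therefore has risk above $(0.185-0.05)/2>0.06$ on an instance within total variation distance $1/4000$. That instance violates the copula assumption of [6] for every $\nu<1/2$, so there is no conflict with the guarantee stated there. The calculation shows that so concentrated a stopping time depends on an assumption about the extreme tail.

The exponential cost comes from returning the winner while limiting the tests per candidate. If a chosen controller is accepted only after passing $t$ fresh tests, the risk is at most $\max_q q(1-q)^t\le1/(et)$, as in standard validation [1, 7]. Theorem 1 covers every procedure that tests each candidate at most $r$ times, even adaptively, because unused tests can be ignored. By (3), the resulting trade-off is $r\log n\approx1/(2\gamma)$. Where repeated tests are possible, a few more tests per candidate are worth far more than a longer race.

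## 6 Conclusion

A stopping rule can certify the horse-race controller without any model of the dependence between nominal and tested performance. With one plant per candidate, the cost is $(4/e)^{(1+o(1))/\gamma}$ samples, and no instance is easier. One variational problem yields both the upper and the lower bound, and a risk budget extends them to the whole limiting distribution of the stopping time.

Theorem 3 is a first-order statement about $\log\tau$. Its error terms vanish slowly, and the parameters of Algorithm 2 have not been tuned for moderate $\gamma$. The second-order terms, where the correlation and the pass rate should enter, remain open. So does the sharp exponent when the score distribution is known.

## Appendix A: Proof of Lemma 4

We have $H\sim\frac12\log(1/\gamma)$, so $\sqrt\gamma$ and $\gamma H$ are both $O(\varepsilon^2)$. Given the past and the challengers' scores, each test of a challenger fails with probability at most $\mu$. Hence $g_i\le H\mu$ and

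$$
\Pr_{i-1}(D_i<H)\le rN\mu=O(\sqrt\gamma).
$$

Since $0\le\nu'\beta D_i=O(\gamma H)$, it follows that

$$
\mathbb E_{i-1}\log(1+\nu'\beta D_i)\ge\frac Hc\big(\nu'-O(\gamma\varepsilon)\big).
$$

By (12), $\mathbb E_{i-1}G_i^2\le g_i^2+2c\varepsilon^2g_i=O(\varepsilon^2\gamma H)$. Because $C_i\le\min\{1-\varepsilon,G_i/c\}$,

$$
-\log(1-C_i)\le\frac{C_i}{1-C_i}\le\frac{G_i}c+\frac{G_i^2}{c^2\varepsilon}.
$$

The conditional mean of the right side is at most $\frac Hc(\mu+O(\gamma\varepsilon))$. This proves the bound on $\mathbb E_{i-1}\Delta_i$.

Finally, convexity of $-\log(1-x)$ on $[0,1-\varepsilon]$ gives $-\log(1-C_i)\le(G_i/c)\log H$. Therefore

$$
\mathbb E_{i-1}\Delta_i^2=O\big(\varepsilon^2\gamma H\log^2H+\gamma^2H^2\big)=O(\gamma).\qquad\blacksquare
$$

## Appendix B: Proof of Theorem 3(b)

Fix $s'\in(0,s)$ and put $k=\lfloor s'/(\gamma H)\rfloor$. We bound the stopping probability accumulated in $k$ rounds, and then the number of samples these rounds take.

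We have $\Pr(U^{(0)}\ge a)\le e^{-1/\gamma}$. On the complementary event, Lemma 4 applies to every round with $\mu=(\lambda_0+o(1))\gamma$. The martingale $\sum_{l\le i}(\Delta_l-\mathbb E_{l-1}\Delta_l)$ then has variance $O(k\gamma)=O(1/H)$ at time $k$. Doob's maximal inequality gives, uniformly for $i\le k$,

$$
W_i\ge(1-o_P(1))\,(1-\lambda)\,\gamma\,e^{i\gamma H(\lambda-\lambda_0)/c}.
$$

The exponential factors are bounded above and below by positive constants. The expected number of rounds $i\le k$ with $D_i<H$ is $o(k)$. Discarding those rounds from $m_k=\beta\sum_{i\le k}W_{i-1}D_i$ leaves a Riemann sum with mesh $\gamma H$, so

$$
m_k\ge\frac{1-\lambda}c\int_0^{s'}e^{(\lambda-\lambda_0)x/c}\,dx-o_P(1).
$$

As $V$ is independent of $m_k$, we obtain $\liminf\Pr(V\le m_k)\ge M(s')$.

The variables $\log(U^{(i-1)}/U^{(i)})$ are i.i.d., each distributed as the maximum of $KN$ standard exponentials. They have mean $H_{KN}=H+O(\log H)$ and variance less than $2$. Also $\gamma\,\mathbb E\log(1/U^{(0)})=\gamma H_{n_0}\to0$. Hence $\gamma\log(1/U^{(k)})\to s'$ in probability.

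For $n=\lfloor e^{s/\gamma}\rfloor$, we likewise have $\gamma\log(1/U_n^*)\to s$ in probability. If round $k$ ends after sample $n$, then $U^{(k)}\le U_n^*$, an event whose probability tends to zero. Thus $\liminf\Pr(\tau\le n)\ge M(s')$. Letting $s'\uparrow s$ completes the proof. $\blacksquare$

## Appendix C: Proof of Theorem 3(c)

*Step 1: reduction.* We may assume that $q\ge\mu$ on $\{U<a\}$, where $0\le\mu=(\lambda_0+o(1))\gamma$. This needs an argument only when $r=1$ and the hypothesis is on $f$. In that case, take the controller to be its own score $z$, and the plant to be uniform on $(0,1)$. Let $J(\cdot,z)$ be the conditional quantile function of the tested performance given the score. The revealed values have the same law as before, and now $q=f(U)$.

*Step 2: the cost of having to stop.* Let $h\le1/B$, and construct $I_h$ as in Lemma 2 with $p=\phi$. By (2), no mass is left for new controllers, and the scores in $I_h$ are bounded below. Write $\mathcal S_h=\{\tau<\infty,\ U_\tau^*>h\}$. We claim that, uniformly in $h$,

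$$
\mathbb E_I\big[q_h(\theta_\tau^*)-\nu;\ \mathcal S_h\big]\le\gamma-\nu+O(\gamma^2). \tag{13}
$$

Modify $I_h$ by drawing, with probability $\eta\in(0,1)$, a *planted* controller instead. Planted controllers have continuously distributed scores below all others, and fail with probability exactly $\nu$. The resulting profile equals $\nu$ near zero, so an admissible rule stops almost surely.

Let $\sigma$ be the index of the first sample that is planted or has an overridden test. Call this sample *weak* if it is not planted and has $\phi(U/h)<\nu$. Under $I_h$, a sample has an overridden test with probability $h$. The probability that sample $\sigma$ is weak is therefore at most

$$
\int_{\{1<x<B:\ \phi(x)<\nu\}}\big((1-\phi(x))^{-r}-1\big)\,dx\le B\big((1-\nu)^{-r}-1\big)=O(\gamma).
$$

If sample $\sigma$ is not weak and $\tau\ge\sigma$, the winner fails with probability at least $\nu$. Indeed, either the winner is planted, or its quantile is at most that of sample $\sigma$, in which case we use (7) and the monotonicity of $\phi$.

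The event $\{\tau<\sigma\}$ is handled by the identity of laws behind (8), with an extra factor $(1-\eta)^\tau$. Validity gives

$$
\gamma\ge\mathbb E_I\big[(1-\eta)^\tau q_h(\theta_\tau^*);\mathcal S_h\big]+\nu\Big(1-\mathbb E_I\big[(1-\eta)^\tau;\mathcal S_h\big]-O(\gamma)\Big).
$$

Letting $\eta\downarrow0$ proves (13).

*Step 3: logarithmic scale.* From now on, all probabilities refer to $I$. Let $S=\log(1/U^*_\tau)$, with $S=\infty$ if $\tau=\infty$. Put $\omega(z)=\phi(e^z)$ for $z>0$, and $\omega(z)=0$ otherwise. By (2), $\omega$ is supported on $[0,\log B]$ and has integral $c$.

For $h=e^{-y}$ we have $\mathcal S_h=\{S<y\}$. On this event, (7) and Step 1 give

$$
q_h(\theta_\tau^*)\ge\mu+(1-\mu)\,\omega(y-S)-\mu\,\mathbb I_{\{U^*_\tau\ge a\}} .
$$

By (9), $\Pr(\tau<\infty,\ U_\tau^*\ge a)=O(\sqrt\gamma)$. With $\zeta=(\mu-\nu)/c=O(\gamma)$, inequality (13) becomes

$$
(1-\mu)\,\mathbb E\,\omega(y-S)+c\zeta\Pr(S<y)\le(1-\lambda+o(1))\,\gamma, \tag{14}
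$$

uniformly for $y\ge\log B$. For $0<y<\log B$, the left side is $O(\gamma)$ by Lemma 2.

*Step 4: integration.* Let $L=s/\gamma+\log(B/\gamma)$. Multiply (14) by $e^{\zeta y}$ and integrate over $(0,L)$, where this factor is bounded above and below by positive constants. A realisation with $S\le L-\log B$ contributes

$$
\big(ce^{\zeta S}+O(\gamma)\big)+c\big(e^{\zeta L}-e^{\zeta S}\big)=ce^{\zeta L}+O(\gamma)
$$

to the left side. Any other realisation contributes at least $-O(\gamma)$. Dividing by $ce^{\zeta L}$,

$$
\Pr(S\le L-\log B)\le\frac{(1-\lambda+o(1))\gamma}c\int_0^Le^{-\zeta y}\,dy+O(\gamma)\ \longrightarrow\ \frac{1-\lambda}c\int_0^se^{(\lambda-\lambda_0)x/c}\,dx .
$$

Finally, a union bound gives

$$
\Pr(\tau\le e^{s/\gamma},\ S>L-\log B)\le e^{s/\gamma}Be^{-L}=\gamma .
$$

Adding the last two bounds proves (c). $\blacksquare$
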